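# Minimax-Optimal Model-Free Learning in Multichain Average-Reward MDPs, with One Agent or Many

Claude

*Autonomous unpublished manuscript*

**Abstract.** Sample complexity guarantees for model-free average-reward learning typically assume that the Markov decision process (MDP) is weakly communicating. We remove this assumption. Let $H$ be the span of the optimal bias, and call the *settling time* of a policy the expected time until the optimal gain can no longer change along its trajectory. Let $B_\star$ be the settling time of an optimal policy and $B$ the largest settling time of any policy. For every finite MDP with $S$ states and $A$ actions, we estimate the optimal gain to accuracy $\varepsilon$ and learn an $\varepsilon$-optimal policy from
$$\widetilde O\Big(SA\Big(\frac{H+B_\star}{\varepsilon^2}+\frac B\varepsilon\Big)\Big)$$
samples. We also prove a lower bound that matches up to logarithmic factors. The algorithm reads each sample once, stores $\widetilde O(SA)$ numbers, and takes none of $H,B_\star,B$ as input. With $M$ agents it has linear speedup and uses $\widetilde O(\sqrt H+\sqrt{B/\varepsilon})$ communication rounds. Weakly communicating MDPs have $B=B_\star=0$. For them, the per-agent sample complexity of Jiao et al. (2026) improves from $\widetilde O(SAH^3/(M\varepsilon^3))$ to $\widetilde O(SAH/(M\varepsilon^2))$, and the number of rounds from $\widetilde O(H/\varepsilon)$ to $\widetilde O(\sqrt H)$.

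## 1 Introduction

In average-reward reinforcement learning (RL), a policy is judged by its long-run reward per step, called its gain. Model-free methods are attractive here because they keep only a few tables indexed by state-action pairs. Such tables are also cheap to exchange when several agents learn together.

Jiao et al. (2026) analyzed Q-learning for this problem with $M$ agents and a generative model. In a weakly communicating MDP, their algorithm estimates the optimal gain with $\widetilde O(SAH^3/(M\varepsilon^3))$ samples per agent and $\widetilde O(H/\varepsilon)$ rounds. Their bound for policy learning is $\widetilde O(SAH^5/(M\varepsilon^5))$. For a single agent, Chen et al. (2026) have since reached the minimax rate $\widetilde O(SAH/\varepsilon^2)$ with a model-free method.

Both results require weak communication, under which no decision can permanently lower the attainable gain. This excludes systems with irreversible failures or commitments. For general (multichain) MDPs, the best rate we know of is $\widetilde O(SA(H+B_{\mathsf{tr}})/\varepsilon^2)$, due to Zurek and Chen (2024). Here $B_{\mathsf{tr}}$ is the longest expected time that any policy spends in its transient states. Their method stores a transition model and needs a bound on $H+B_{\mathsf{tr}}$.

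We show that neither the model nor this prior knowledge is needed, and that the rate itself can be improved.

### 1.1 Our contribution

Our bounds use the settling times defined in Section 2. They satisfy $B_\star\le B\le B_{\mathsf{tr}}$.

- **Model-free learning in every finite MDP.** One algorithm estimates the optimal gain and learns a policy with $\widetilde O(SA((H+B_\star)/\varepsilon^2+B/\varepsilon))$ samples and $\widetilde O(SA)$ memory (Theorems 1 and 3). The $\varepsilon^{-2}$ term involves only an optimal policy. The worst case over policies enters at order $\varepsilon^{-1}$, which saves up to a factor $1/\varepsilon$ over the model-based bound.

- **A matching lower bound.** Each of the three terms is necessary for both tasks, even with adaptive sampling, unlimited memory and known parameters (Theorem 4).

- **Linear speedup with fewer rounds.** The samples can be divided among $M$ agents who communicate in $\widetilde O(\sqrt H+\sqrt{B/\varepsilon})$ rounds, with $\widetilde O(SA)$ numbers per message (Theorem 2). In weakly communicating MDPs, this count depends on $\varepsilon$ only through logarithms.

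These results use a variance-reduced algorithm. We make no new claim about the vanilla Q-learning update.

### 1.2 Related work

**Average-reward MDPs.** For weakly communicating MDPs, the lower bound $\Omega(SAH/\varepsilon^2)$ is due to Wang et al. (2022). Zurek and Chen (2024, 2025, 2026a) matched it with model-based methods, removed the need to know $H$, and found the sharp logarithmic factor. Model-free bounds were obtained by Lee et al. (2025), Zurek and Chen (2026b) and Chen et al. (2026). Our rate for one agent in a weakly communicating MDP is the one in the last paper. Our passage from discounted to average reward (Lemma 1) adapts the multichain reduction of Zurek and Chen (2024).

**Variance reduction and pessimism.** Recentering at a reference value function follows Sidford et al. (2018) and Wainwright (2019). Limiting the change per iteration follows Jin et al. (2024). From Chen et al. (2026) we take two ideas for our inner routine: a dyadic decomposition of the iterate, and choosing each state's action at its best iteration. Lemma 3 is a one-step form of the total variance argument of Azar et al. (2013). Pessimism is a known route to single-policy bounds in offline RL (Shi et al., 2022; Zurek et al., 2025).

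The new element is an outer iteration that preserves a variance-penalized Bellman inequality. It lets us use one horizon nearly as long as the sample size, so the horizon need not be tuned to the MDP.

**Federated RL.** Linear speedup in discounted MDPs was shown by Khodadadian et al. (2022) and Woo et al. (2023). Salgia and Chi (2024) combined it with variance reduction. Passing an inner loop from one machine to the next is borrowed from distributed variance-reduced gradient methods (Lee et al., 2017).

| Work | Samples per agent and pair | Rounds | MDPs | Model-free | Target |
|---|---|---|---|---|---|
| Jiao et al. (2026) | $H^3/(M\varepsilon^3)$ | $H/\varepsilon$ | W | yes | gain |
| Jiao et al. (2026) | $H^5/(M\varepsilon^5)$ | $H/\varepsilon$ | W | yes | policy |
| Lee et al. (2025) | $H^2/\varepsilon^2$ | one agent | W | yes | policy |
| Chen et al. (2026) | $H/\varepsilon^2$ | one agent | W | yes | policy |
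| Zurek and Chen (2024)† | $(H+B_{\mathsf{tr}})/\varepsilon^2$ | one agent | all | no | policy |
| Theorems 2 and 3 | $\frac{H+B_\star}{M\varepsilon^2}+\frac{B}{M\varepsilon}$ | $\sqrt H+\sqrt{B/\varepsilon}$ | all | yes | both |

*Table 1. Upper bounds without logarithmic factors. W stands for weakly communicating, where $B=B_\star=0$. The method marked † takes problem parameters as input.*

**Notation.** Inequalities and powers of vectors are entrywise, and scalars are identified with constant vectors. We write $\|x\|_{\mathsf{sp}}=\max x-\min x$ and $[x]_+=\max\{x,0\}$. The letters $C,C_1,c_0,c_1$ denote positive absolute constants, and $\widetilde O$ hides logarithmic factors. Memory and message sizes count real numbers.

## 2 Problem Formulation

### 2.1 Average-reward Markov decision processes

An MDP has $S$ states, $A$ actions, known rewards $r(s,a)\in[0,1]$ and unknown transition distributions $P_{s,a}$. A deterministic stationary policy $\pi$ induces a transition matrix $P_\pi$ and a reward vector $r_\pi$. We impose no connectivity or mixing condition.

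**Gain and bias.** Let $P_\pi^\infty$ be the Cesàro limit of the powers of $P_\pi$. The gain of $\pi$ is the vector $J^\pi=P^\infty_\pi r_\pi$. The optimal gain $J^\star=\max_\pi J^\pi$ may vary with the state. There is a vector $h^\star$ satisfying the multichain optimality equations (Puterman, 1994, Section 9.1):
$$\max_aP_{s,a}J^\star=J^\star(s),\qquad \max_{a:\,P_{s,a}J^\star=J^\star(s)}\{r(s,a)+P_{s,a}h^\star\}=J^\star(s)+h^\star(s).\tag{1}$$
Fix any such $h^\star$, shifted so that $\min h^\star=0$, and any policy $\pi^\star$ attaining the second maximum. Put $H=\max\{1,\|h^\star\|_{\mathsf{sp}}\}$. A policy is $\varepsilon$-optimal if $\|J^\star-J^\pi\|_\infty\le\varepsilon$.

**Settling time.** A state $s$ is *settled* under $\pi$ if $J^\star(s')=J^\star(s)$ for every $s'$ reachable from $s$ under $\pi$. Let $\tau\ge0$ be the first time at which the chain is in a settled state, and define
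$$B^\pi=\max_s\mathbb E^\pi_s[\tau],\qquad B_\star=B^{\pi^\star},\qquad B=\max_\pi B^\pi.$$
Since $P_\pi J^\star\le J^\star$, the vector $J^\star$ is constant on each recurrent class of $\pi$. Recurrent states are therefore settled, and $B\le B_{\mathsf{tr}}<\infty$. In a weakly communicating MDP, $J^\star$ is constant and so $B=0$.

### 2.2 Discounted MDPs

For a horizon $L\ge2$, set
$$\gamma=1-1/L,\qquad \Gamma_\pi=(I-\gamma P_\pi)^{-1},\qquad V_\gamma^\pi=\Gamma_\pi r_\pi/L.$$
The matrix $\Gamma_\pi$ is nonnegative with row sums $L$, so $V_\gamma^\pi\in[0,1]^S$.

For a cost table $c\ge0$, write $U_c^\pi=\Gamma_\pi c_\pi$ and $U_c^\star=\min_\pi U_c^\pi$. A vector $F$ is *$c$-feasible* if
$$F(s)\le c(s,a)+\gamma P_{s,a}F\qquad\text{for all }(s,a).$$
Every $c$-feasible vector is at most $U_c^\star$. Moreover, $U_c^\star-x$ is $c$-feasible for every scalar $x\ge0$.

## 3 Single-agent Average-reward Learning

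### 3.1 Synchronous sampling with a generative model

A *sample table* contains one independent draw from $P_{s,a}$ for each pair $(s,a)$. The agent may read $n$ independent tables. For a failure probability $\delta\in(0,1)$, let $\iota=\lceil\log(4SAn/\delta)\rceil$.

All samples are used through one estimator. Given $V\in\mathbb R^S$ and $N\ge2$, it reads $N$ fresh tables and returns
$$\mathsf{Est}_N(V)(s,a)=\widehat\mu-\widehat\sigma\sqrt{2\iota/N}.$$
Here $\widehat\mu$ and $\widehat\sigma^2$ are the sample mean and unbiased sample variance of $V(s')$ over the draws at $(s,a)$. Two running sums per pair suffice to compute it.

### 3.2 Algorithm

Let $L$ be a power of two. Each epoch converts the current value estimate into a cost table, then solves the resulting cost problem coarsely.

The coarse solver takes a cost table $c\ge0$ and a radius $u>0$. Its parameters are
$$T=16L,\qquad \ell=\log_2T,\qquad \Delta=u/T,\qquad N_0=36\ell^2\iota.$$
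It produces vectors $F_0,\dots,F_T$. With $t_i=2^i\lfloor t/2^i\rfloor$, define for $0\le i<\ell$
$$D_{t,i}=F_{t_i}-F_{t_{i+1}},\qquad \Phi_{t,i}=F_{t_{i+1}}+\frac{D_{t,i}^2}{2^{i+1}\Delta},$$
and define the score
$$Y_t=F_t-\frac{t\Delta}2+\frac1{8\ell}\sum_{i<\ell}\big(2t_i\Delta-\Phi_{t,i}\big).\tag{2}$$

> **Algorithm 1: $\mathsf{Correct}(c,u)$**
>
> 1. Set $F_0=0$ and $G=0$, and let $\pi$ be arbitrary.
> 2. For $t=0,\dots,T-1$:
>    - For each $i<\ell$ such that $2^i$ divides $t$, set $E_i=\mathsf{Est}_{2^iN_0}(D_{t,i})$.
>    - Set $Q_t=c+\gamma\sum_{i<\ell}E_i$, and choose $a_t(s)\in\arg\min_aQ_t(s,a)$.
>    - Set $F_{t+1}(s)=F_t(s)+\Delta$ if $Q_t(s,a_t(s))\ge F_t(s)+2\Delta$. Otherwise set $F_{t+1}(s)=F_t(s)$.
>    - Wherever $Y_{t+1}(s)<G(s)$, set $G(s)=Y_{t+1}(s)$ and $\pi(s)=a_t(s)$.
> 3. Return $F_T$ and $\pi$. The call *accepts* if $G(s)<0$ for every $s$.

The outer iteration uses
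$$K=\lceil200\log L\rceil+1,\quad N=\Big\lfloor\frac n{2K}\Big\rfloor,\quad \alpha=\sqrt{\frac{8\iota}N},\quad \kappa=10^{-3},\quad u_k=0.995^k.$$

> **Algorithm 2: Average-reward learning**
>
> 1. Set $V_0=1$, and let $\widehat\pi$ be arbitrary.
> 2. For $k=0,\dots,K-1$:
>    - Set $c_k(s,a)=\big[V_k(s)-r(s,a)/L-\gamma\,\mathsf{Est}_N(V_k)(s,a)-\alpha^2u_k\big]_+$.
>    - Obtain $F$ from $\mathsf{Correct}(c_k,u_k)$, and set $V_{k+1}=V_k-F^2/(2u_k)+\kappa^2u_k$.
>    - Run $\mathsf{Correct}(c_k,16u_k)$. If it accepts, replace $\widehat\pi$ by its policy.
> 3. Return $\widehat\pi$ and $\widehat J$, where $\widehat J$ is $V_K$ clipped to $[0,1]$.

### 3.3 Analysis: optimal value estimation

**Theorem 1.** *There are absolute constants $c_0,C$ such that the following holds for every finite MDP. Let $L$ be a power of two with $2\le L\le c_0n/\iota^5$. Algorithm 2 reads at most $n$ tables, each once, and stores $O(SA\log L)$ numbers. With probability at least $1-\delta$,*
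$$\|\widehat J-J^\star\|_\infty\le C\left(\iota\sqrt{\frac{H+B_\star}{n}}+\frac{H+B}{L}\right).\tag{3}$$
*With the largest admissible $L$, accuracy $\varepsilon\in(0,1]$ is reached with*
$$SAn=\widetilde O\Big(SA\Big(\frac{H+B_\star}{\varepsilon^2}+\frac B\varepsilon\Big)\Big)$$
*samples.*

The proof is in Appendix B. The largest admissible horizon depends only on $n,S,A$ and $\delta$. As in Jiao et al. (2026), the problem parameters determine the error reached with a given budget, but are not needed to run the algorithm.

Two features explain the rate. First, the variance penalty offsets the leading sampling error of every policy, and its cost has to be bounded only along $\pi^\star$. Second, the remaining error at a pair scales with the range of $V_k$ over the successors of that pair. Once the chain has settled, this range is at most $2\|V_k-J^\star\|_\infty$, which shrinks from epoch to epoch.

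## 4 Federated Average-reward Learning

Now each of $M$ agents may read $n\ge2$ independent tables from the same MDP. In one round, the agents send messages to a server, which then broadcasts a reply.

### 4.1 Algorithm

The agents jointly run Algorithm 2 with budget $Mn$, so $\iota$ and $N$ are computed with $Mn$ in place of $n$. Each agent reserves $\lfloor n/2\rfloor$ tables for the calls to $\mathsf{Correct}$.

1. *Reference estimates.* The unreserved tables are assigned in advance to $K$ batches of size $N$. In epoch $k$, the vector $V_k$ is broadcast. Each agent returns the sums of $V_k(s')$ and $V_k(s')^2$ over its part of batch $k$. Their totals determine $\mathsf{Est}_N(V_k)$.
2. *Corrections when $n\ge M$.* One agent runs the algorithm on its reserved tables. When these are exhausted, it passes the algorithm's memory through the server to the next agent.
3. *Corrections when $n<M$.* The server runs the algorithm. Agents upload reserved tables in cyclic order, at most one per agent per round. The server processes and discards them one at a time.

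### 4.2 Analysis: optimal value estimation

**Theorem 2.** *Consider any finite MDP and a round budget $R\ge C\iota$. Let $L$ be the largest power of two not exceeding $c_0\min\{Mn,R(n+M)\}/\iota^5$, and suppose $L\ge2$. The protocol uses at most $R$ rounds and $n$ tables per agent. Each message, and the memory of each participant, holds $O(SA\log L)$ numbers. With probability at least $1-\delta$,*
$$\|\widehat J-J^\star\|_\infty\le C\left(\iota\sqrt{\frac{H+B_\star}{Mn}}+\frac{\iota^5(H+B)}{\min\{Mn,\,R(n+M)\}}\right).\tag{4}$$
*Hence accuracy $\varepsilon\in(0,1]$ is reached with*
$$n=\widetilde O\Big(1+\frac{H+B_\star}{M\varepsilon^2}+\frac B{M\varepsilon}\Big),\qquad R=\widetilde O\Big(1+\frac{H+B}{\varepsilon(n+M)}\Big)\le\widetilde O\Big(\sqrt H+\sqrt{B/\varepsilon}\Big).$$

The proof is in Appendix C.

**Linear speedup.** The output has the same distribution as that of a single agent with $Mn$ tables and the same horizon. The speedup continues until each agent holds only polylogarithmically many tables.

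**Communication.** In a weakly communicating MDP, the number of rounds is $\widetilde O(1+\min\{M\varepsilon,H/(M\varepsilon)\})$. At the larger sample size used by Jiao et al. (2026), polylogarithmically many rounds suffice for every $M$.

Step 3 sends sampled transitions to the server. If this is undesirable, step 2 can be used for all $n$ and $M$, and (4) holds with $Rn$ in place of $R(n+M)$. For $B=0$ this takes $\widetilde O(1+H/(\varepsilon n))$ rounds, which is still at most $\widetilde O(H/\varepsilon)$.

### 4.3 Analysis: optimal policy learning

The policy requires no further samples or rounds. The next result is proved in Appendix D.

**Theorem 3.** *In the setting of Theorem 1 or Theorem 2, and on the same event, $\|J^\star-J^{\widehat\pi}\|_\infty$ is at most the right side of (3) or (4), respectively.*

### 4.4 Analysis: minimax lower bound

**Theorem 4.** *Fix $S\ge4$, $A\ge2$, $H\ge1$, $0\le B_\star\le B$ and $0<\varepsilon\le1/24$. Consider the MDPs of this size whose three parameters are at most $H$, $B_\star$ and $B$, for some choice of $(h^\star,\pi^\star)$. Let an algorithm draw at most $n_{\mathsf{tot}}$ transitions at adaptively chosen pairs. Suppose it has one of the following guarantees on this whole class, with probability at least $3/4$:*

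- *it returns $\widehat J$ with $\|\widehat J-J^\star\|_\infty\le\varepsilon$; or*
- *it returns an $\varepsilon$-optimal deterministic stationary policy.*

*Then*
$$n_{\mathsf{tot}}\ge c_1SA\Big(\frac{H+B_\star}{\varepsilon^2}+\frac B\varepsilon\Big).$$

The proof is in Appendix E. A federated protocol is such an algorithm with $n_{\mathsf{tot}}=SAMn$. The sample bounds in Theorems 1–3 are therefore optimal up to logarithmic factors.

## 5 Conclusion

We have determined, up to logarithmic factors, the sample complexity of general average-reward MDPs in terms of the bias span and two settling times. It is attained by a model-free algorithm that needs no problem parameters and has linear speedup across agents. Our lower bound concerns samples only. We do not claim that the number of rounds or the logarithmic factors are optimal.

## Appendix A. Preliminaries

**Notation.** Let $\sigma_{s,a}(V)$ be the standard deviation of $V$ under $P_{s,a}$. Let $\mathrm{osc}_{s,a}(V)$ be the maximum minus the minimum of $V$ on the support of $P_{s,a}$. Set $\chi(s,a)=1$ if $\mathrm{osc}_{s,a}(J^\star)>0$, and $\chi(s,a)=0$ otherwise. A subscript $\pi$ restricts a table to the pairs $(s,\pi(s))$, and a subscript $\star$ means $\pi=\pi^\star$.

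The settled states of $\pi$ form a closed set on which $\chi_\pi=0$. Together with $J^\star\in[0,1]^S$, this gives
$$\mathrm{osc}_{s,a}(V)\le\chi(s,a)+2\|V-J^\star\|_\infty,\qquad \Gamma_\pi\chi_\pi\le B.\tag{5}$$

**From discounted to average reward.**

**Lemma 1.** *Every policy satisfies $V_\gamma^\pi\le J^\star+(H+B)/L$. If $V_\gamma^\pi\ge J^\star-x$ for a scalar $x$, then $J^\pi\ge J^\star-2x-(H+B)/L$.*

*Proof.* On the settled set, $P_\pi J^\star=J^\star$. There, (1) and $h^\star\ge0$ give $r_\pi\le J^\star+(I-\gamma P_\pi)h^\star$. The set is closed, so $V_\gamma^\pi\le J^\star+H/L$ on it.

The sequence $J^\star(s_t)$ is constant from time $\tau$ on, so $\mathbb E_s^\pi[J^\star(s_\tau)]=(P_\pi^\infty J^\star)(s)$. Bounding each reward before time $\tau$ by one yields
$$V_\gamma^\pi\le P^\infty_\pi J^\star+(H+B)/L.\tag{6}$$
The first claim follows because $P_\pi^\infty J^\star\le J^\star$. For the second, $J^\pi=P_\pi^\infty V_\gamma^\pi\ge P_\pi^\infty J^\star-x$, and (6) gives $P_\pi^\infty J^\star\ge J^\star-x-(H+B)/L$. ∎

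**Concentration.**

**Lemma 2.** *Suppose at most $n$ calls to $\mathsf{Est}$ are made. With probability at least $1-\delta$, every call $\mathsf{Est}_{N'}(V)$ satisfies, at every pair,*
$$PV-\beta\,\sigma(V)-\tfrac12\beta^2\mathrm{osc}(V)\ \le\ \mathsf{Est}_{N'}(V)\ \le\ PV+\tfrac12\beta^2\mathrm{osc}(V),\qquad \beta=\sqrt{8\iota/N'}.\tag{7}$$

*Proof.* Condition on the past, which fixes $V$, and fix a pair. Bernstein's inequality and Theorem 10 of Maurer and Pontil (2009) give, respectively,
$$|\widehat\mu-PV|\le\sigma(V)\sqrt{\frac{2\iota}{N'}}+\frac{\iota\,\mathrm{osc}(V)}{N'},\qquad |\widehat\sigma-\sigma(V)|\le\mathrm{osc}(V)\sqrt{\frac{2\iota}{N'-1}}.$$
Each fails with probability at most $2e^{-\iota}$. They imply (7), since $N'-1\ge N'/2$ and $1+2\sqrt2\le4$. The total failure probability is at most $4SAne^{-\iota}\le\delta$. ∎

Appendices B and D work on this event.

**A variance inequality.**

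**Lemma 3.** *Let $X\in[0,d]^S$ and $\phi=X^2/(2d)$. Then $\sigma_{s,a}(\phi)\le\sigma_{s,a}(X)$. If $X(s)\le g+\gamma P_{s,a}X$ for some $g\ge0$, then*
$$\frac{\gamma\,\sigma_{s,a}^2(X)}{2d}\le g+\gamma P_{s,a}\phi-\phi(s).\tag{8}$$
*If $X\le g+\gamma P_\pi X$ for a vector $g\ge0$, then*
$$\|\Gamma_\pi\sigma_\pi(X)\|_\infty\le2\sqrt{Ld\,\|\Gamma_\pi g\|_\infty}.\tag{9}$$

*Proof.* The map $x\mapsto x^2/(2d)$ is nondecreasing and $1$-Lipschitz on $[0,d]$. This gives the first claim, and also
$$\phi(s)\le g+\frac{(\gamma P_{s,a}X)^2}{2d}\le g+\gamma P_{s,a}\phi-\frac{\gamma\,\sigma^2_{s,a}(X)}{2d}.$$
For (9), apply $\Gamma_\pi$ to (8). Since $\phi\ge0$ and $\gamma\ge1/2$, we get $\Gamma_\pi\sigma^2_\pi(X)\le4d\,\Gamma_\pi g$. Cauchy–Schwarz gives $\Gamma_\pi\sigma_\pi(X)\le(L\,\Gamma_\pi\sigma_\pi^2(X))^{1/2}$. ∎

## Appendix B. Analysis in the single-agent setting (Theorem 1)

### B.1 Samples and memory

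Each of the $\ell$ levels of $\mathsf{Correct}$ reads $TN_0$ tables. Since $K,\ell=O(\iota)$, the $2K$ calls together read
$$n_{\mathsf{in}}=2K\ell TN_0\le C_1L\iota^5\tag{10}$$
tables. Taking $c_0\le1/(12C_1)$ gives $n_{\mathsf{in}}\le n/3$. The reference estimates read $KN\le n/2$ tables. Thus the budget is respected, and Lemma 2 applies.

For $c_0$ small enough we also have $N\ge2$ and
$$\alpha=O(\iota/\sqrt n),\qquad \alpha^2L\le\kappa^2.\tag{11}$$
The algorithm stores the snapshots $F_{t_i}$, the tables $E_i$, and $O(1)$ further tables. This is $O(SA\ell)$ numbers.

### B.2 Analysis of the coarse solver

**Lemma 4.** *The output $(F,\pi)$ of $\mathsf{Correct}(c,u)$ has the following properties.*

- *(a) $F$ is $c$-feasible, and $0\le F\le u$.*
- *(b) Every $c$-feasible $X\le u$ satisfies $F\ge\frac78X-\frac58u$.*
- *(c) If the call accepts, then $U_c^\pi\le u$.*
- *(d) If $\|U_c^\star\|_\infty<u/4$, then the call accepts.*

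*Proof.*

**Step 1: estimation error.** Put $d_i=2^i\Delta$. Each increment of $F_t$ is $0$ or $\Delta$, so $0\le D_{t,i}\le d_i$. The vector $D_{t,i}$ changes only at multiples of $2^i$, so $E_i$ always estimates its current value. For $t<T$ we have $F_t=\sum_{i<\ell}D_{t,i}$.

At level $i$, the parameter $\beta$ in (7) satisfies $\beta^2d_i=2\Delta/(9\ell^2)$. Also $\beta\sigma\le\sigma^2/(16\ell d_i)+4\ell\beta^2d_i$ for every $\sigma$. Summing (7) over the levels gives
$$c+\gamma PF_t-\Delta-\frac1{8\ell}\sum_{i<\ell}\frac{\gamma\,\sigma^2(D_{t,i})}{2d_i}\ \le\ Q_t\ \le\ c+\gamma PF_t+\Delta.\tag{12}$$

**Step 2: feasibility.** The vector $F_0=0$ is feasible. Suppose $F_t$ is feasible. If coordinate $s$ increases at time $t$, then for every $a$,
$$F_{t+1}(s)\le Q_t(s,a)-\Delta\le c(s,a)+\gamma P_{s,a}F_t\le c(s,a)+\gamma P_{s,a}F_{t+1}.$$
The other coordinates remain feasible because $F_{t+1}\ge F_t$. Since $T\Delta=u$, this proves (a).

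**Step 3: coordinates that do not increase.** Fix $(s,a)$ and let $g=c(s,a)+\gamma P_{s,a}F_{t_{i+1}}-F_{t_{i+1}}(s)$. Feasibility of $F_{t_{i+1}}$ gives $g\ge0$. Feasibility of $F_{t_i}$ gives $D_{t,i}(s)\le g+\gamma P_{s,a}D_{t,i}$. By (8),
$$\frac{\gamma\,\sigma^2_{s,a}(D_{t,i})}{2d_i}\le c(s,a)+\gamma P_{s,a}\Phi_{t,i}-\Phi_{t,i}(s).$$

Suppose coordinate $s$ does not increase at time $t$, and let $a=a_t(s)$. Then $Q_t(s,a)<F_t(s)+2\Delta$. Substitute the last display into (12). With $\widetilde F_t=F_t-\frac1{8\ell}\sum_i\Phi_{t,i}$, we obtain
$$\tfrac78c(s,a)+\gamma P_{s,a}\widetilde F_t\le\widetilde F_t(s)+3\Delta.$$
By (2), $Y_t-\widetilde F_t$ is a scalar in $[-u/2,0]$. Hence
$$\tfrac78c(s,a)+\gamma P_{s,a}Y_t\le Y_t(s)+3\Delta+\frac u{2L}.\tag{13}$$

**Step 4: the smallest score.** We claim that $2t_i\Delta-\Phi_{t,i}$ is nondecreasing in $t$. It changes from $t-1$ to $t$ only when $2^i$ divides $t$. In that case the first term grows by $2d_i$, while
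$$\Phi_{t,i}-\Phi_{t-1,i}\le F_t-F_{(t-1)_{i+1}}\le2d_i.$$
This proves the claim. It follows from (2) that
$$Y_{t+1}-Y_t\ge F_{t+1}-F_t-\Delta/2.\tag{14}$$
We have $Y_0=0$ and $Y_T\le F-u/4$. At termination, therefore,
$$G=\min_{0\le t\le T}Y_t\le\min\{0,\,F-u/4\}.\tag{15}$$

Let $G(s)<0$, and let $t$ be the last iteration that updated $G(s)$. Then $\pi(s)=a_t(s)$ and $G(s)=Y_{t+1}(s)<Y_t(s)$. By (14), coordinate $s$ did not increase at time $t$, and $Y_t(s)\le G(s)+\Delta/2$. Now apply (13), using $Y_t\ge G$ and $\Delta=u/(16L)$:
$$\tfrac78c_\pi(s)+\gamma(P_\pi G)(s)\le G(s)+\frac{3u}{4L}\qquad\text{whenever }G(s)<0.\tag{16}$$

**Step 5: conclusions.** For (b), let $s$ maximize $Z=\frac78X-G$. If $G(s)=0$, then $Z(s)\le\frac78u$. Otherwise, (16) and the feasibility of $X$ give $Z(s)\le\gamma Z(s)+3u/(4L)$, so $Z(s)\le\frac34u$. In both cases $\frac78X\le G+\frac78u$ everywhere, and (15) gives (b).

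For (c), inequality (16) holds at every state. Applying $\Gamma_\pi$ gives $\frac78U_c^\pi\le G+\frac34u\le\frac34u$.

For (d), combine (15) with $F\le U_c^\star$. ∎

### B.3 Analysis of the outer iteration

Set
$$\eta=\alpha\sqrt{H+B_\star}+(H+B)/L.$$
By (11), it suffices to prove an error bound of $O(\eta)$. We may assume $\eta\le\kappa$, since the error never exceeds one. In particular $H\le L$. By (11), we also have $H/L+\alpha^2B\le\eta$.

Define the penalized Bellman residual along $\pi^\star$:
$$\mathcal G(V)=V-r_\star/L-\gamma P_\star V+\gamma\alpha\,\sigma_\star(V)+\alpha^2\chi_\star.$$

**Step 1: the accumulated penalty is small.**

**Lemma 5.** *If $u\ge\eta/\kappa$, $\|V-J^\star\|_\infty\le2u$ and $\mathcal G(V)\ge0$, then*
$$\|\Gamma_\star\mathcal G(V)-(V-J^\star)\|_\infty\le16\kappa u.$$

*Proof.* Let $W=J^\star+h^\star/L$. By (1),
$$W-r_\star/L-\gamma P_\star W=P_\star h^\star/L^2\in[0,H/L^2]^S.\tag{17}$$
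Applying $\Gamma_\star$ shows that $\|V_\gamma^{\pi^\star}-J^\star\|_\infty\le H/L$.

Put $\Sigma=\alpha\|\Gamma_\star\sigma_\star(V)\|_\infty$. We bound it using
$$\sigma_\star(V)\le\sigma_\star(J^\star)+\sigma_\star(h^\star)/L+\sigma_\star(W-V).$$

- *The gain.* Under $\pi^\star$, the sequence $J^\star(s_t)$ is a martingale in $[0,1]$. Its conditional variances have expected sum at most one, and they vanish from time $\tau$ on. Cauchy–Schwarz gives $\Gamma_\star\sigma_\star(J^\star)\le\sqrt{B_\star}$.

- *The bias.* By (1) and $H\le L$, we have $h^\star\le2+\gamma P_\star h^\star$. Then (9) gives $\Gamma_\star\sigma_\star(h^\star)/L\le3\sqrt H$.

- *The remainder.* The vector $X=W-V+3u$ lies in $[0,6u]^S$. By (17) and $\mathcal G(V)\ge0$, it satisfies $X\le g+\gamma P_\star X$ with
$$g=\alpha\sigma_\star(V)+\alpha^2\chi_\star+H/L^2+3u/L.$$
By (5), $\|\Gamma_\star g\|_\infty\le\Sigma+4u$. Then (9) and (11) give
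$$\alpha\,\Gamma_\star\sigma_\star(W-V)\le2\kappa\sqrt{6u(\Sigma+4u)}\le\kappa(\Sigma+10u).$$

Adding the three bounds gives $\Sigma\le4\eta+\kappa(\Sigma+10u)$, so $\Sigma\le15\kappa u$. Finally,
$$\Gamma_\star\mathcal G(V)=V-V_\gamma^{\pi^\star}+\gamma\alpha\,\Gamma_\star\sigma_\star(V)+\alpha^2\Gamma_\star\chi_\star.$$
This differs from $V-J^\star$ by at most $H/L+\Sigma+\alpha^2B\le16\kappa u$. ∎

**Step 2: a bound for all epochs and all policies.** The upper bound in (7), together with (5), gives
$$c_k(s,a)\ge V_k(s)-r(s,a)/L-\gamma P_{s,a}V_k-\alpha^2\big(\chi(s,a)+\|V_k-J^\star\|_\infty+u_k\big).$$
Apply $\Gamma_\pi$, and use (5) and (11). For every $k$ and every $\pi$,
$$U^\pi_{c_k}\ge V_k-V_\gamma^\pi-\eta-\kappa^2\big(\|V_k-J^\star\|_\infty+u_k\big).\tag{18}$$

**Step 3: induction over epochs.** Let $k_\star$ be the largest $k$ with $u_k\ge\eta/\kappa$. It exists because $u_0=1$. Since $u_{K-1}\le1/L\le\eta$, we have $k_\star<K-1$. Also $u_{k_\star}\le2\eta/\kappa$. We prove that, for $k\le k_\star+1$,
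$$\mathcal G(V_k)\ge0\qquad\text{and}\qquad\|V_k-J^\star\|_\infty\le u_k.\tag{19}$$
Both statements hold for $V_0=1$. Assume them for some $k\le k_\star$, and write $u=u_k$.

*The cost problem measures the error.* The lower bound in (7), together with (5), gives
$$V_k-r_\star/L-\gamma\,\mathsf{Est}_N(V_k)_\star-\alpha^2u\le\mathcal G(V_k).$$
Since $\mathcal G(V_k)\ge0$, taking positive parts yields
$$(c_k)_\star\le\mathcal G(V_k).\tag{20}$$
Lemma 5 now bounds $U^\star_{c_k}$ from above, while (18) and Lemma 1 bound it from below:
$$V_k-J^\star-3\kappa u\ \le\ U_{c_k}^\star\ \le\ V_k-J^\star+16\kappa u.\tag{21}$$

*The residual stays nonnegative.* Let $F$ be the output of $\mathsf{Correct}(c_k,u)$ and let $\phi=F^2/(2u)$, so that $V_{k+1}=V_k-\phi+\kappa^2u$. By Lemma 3, $\sigma_\star(V_{k+1})\ge\sigma_\star(V_k)-\sigma_\star(F)$. By Lemma 4(a), we may apply (8) to $F$ with $g=c_k(s,\pi^\star(s))$. Using also $\kappa^2/L\ge\alpha^2$,
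$$\mathcal G(V_{k+1})\ge\big[\mathcal G(V_k)-(c_k)_\star\big]+\gamma\Big[\frac{\sigma_\star^2(F)}{2u}-\alpha\sigma_\star(F)\Big]+\alpha^2u.$$
The first bracket is nonnegative by (20). The second is at least $-\alpha^2u/2$. Thus $\mathcal G(V_{k+1})\ge0$.

*The lower bound on $V_{k+1}$.* We have $\|V_{k+1}-V_k\|_\infty\le u/2$, so Lemma 5 applies to $V_{k+1}$ with the same $u$. Since $\Gamma_\star\mathcal G(V_{k+1})\ge0$, it gives
$$V_{k+1}-J^\star\ge-16\kappa u\ge-u_{k+1}.$$

*The upper bound on $V_{k+1}$.* The vector $X=U_{c_k}^\star-16\kappa u$ is $c_k$-feasible. By (21),
$$V_k-J^\star-19\kappa u\le X\le u.$$
At a state where $V_k-J^\star\ge0.9u$, Lemma 4(b) gives
$$F\ge\tfrac78(0.9-0.019)u-\tfrac58u\ge u/8.$$
At such a state, $V_{k+1}-J^\star\le(1-\frac1{128}+\kappa^2)u\le u_{k+1}$. At every other state, $V_{k+1}-J^\star\le(0.9+\kappa^2)u\le u_{k+1}$. This completes the induction.

**Step 4: the remaining epochs.** In every epoch, $\|V_{k+1}-V_k\|_\infty\le u_k/2$. Therefore, for all $k\ge k_\star$,
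$$\|V_k-J^\star\|_\infty\le u_{k_\star}+\tfrac12\sum_{j\ge k_\star}u_j=101\,u_{k_\star}\le202\,\eta/\kappa.\tag{22}$$
Clipping to $[0,1]$ cannot increase the error, so (3) follows. The largest admissible $L$ is at least $c_0n/(2\iota^5)$. Together with $H/\varepsilon\le H/\varepsilon^2$, this gives the stated sample complexity. ∎

## Appendix C. Analysis in the federated setting (Theorem 2)

**Samples and accuracy.** By (10) with budget $Mn$, the corrections need $n_{\mathsf{in}}\le Mn/3\le M\lfloor n/2\rfloor$ tables. The reserved tables therefore suffice, whether they are consumed agent by agent or in cyclic order. At least $Mn/2\ge KN$ tables remain for the reference estimates.

Each table is used once, according to a schedule fixed in advance. The output thus has the distribution of Algorithm 2 with budget $Mn$, and (4) follows from (3). The memory and message bounds follow from Appendix B.1. A batch may span several agents, because its running sums are part of the memory that is passed on.

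**Number of rounds.** Each reference estimate takes at most two rounds, and reporting the output takes one. When $n\ge M$, there are at most $3n_{\mathsf{in}}/n$ handovers, each taking one round. When $n<M$, each epoch needs $\lceil n_{\mathsf{in}}/(KM)\rceil$ rounds of uploads. In both cases the total is at most
$$4K+\frac{6n_{\mathsf{in}}}{n+M}\le4K+6C_1c_0R\le R.$$
The last inequality uses $c_0\le1/(12C_1)$ and $R\ge C\iota\ge8K$.

The stated choices of $n$ and $R$ make (4) at most $\varepsilon$. They satisfy $Mn\ge\max\{H/\varepsilon^2,B/\varepsilon\}$. Since $n+M\ge\sqrt{Mn}$,
$$\frac{H+B}{\varepsilon(n+M)}\le\sqrt H+\sqrt{B/\varepsilon}.$$
This proves the theorem. ∎

## Appendix D. Analysis for policy learning (Theorem 3)

By Appendix C, it suffices to treat one agent. As before, assume $\eta\le\kappa$.

By (19) and (21), $\|U^\star_{c_{k_\star}}\|_\infty\le(1+16\kappa)u_{k_\star}<4u_{k_\star}$. Lemma 4(d) shows that $\mathsf{Correct}(c_{k_\star},16u_{k_\star})$ accepts. The returned policy therefore comes from an accepting call in some epoch $k\ge k_\star$. For that epoch, Lemma 4(c) gives $U_{c_k}^{\widehat\pi}\le16u_k$.

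Inequality (18) holds in every epoch, including those after $k_\star$. Combining it with (22),
$$V_\gamma^{\widehat\pi}\ge V_k-16u_k-\eta-\kappa^2\big(\|V_k-J^\star\|_\infty+u_k\big)\ge J^\star-118\,u_{k_\star}.$$
Lemma 1 now yields $0\le J^\star-J^{\widehat\pi}\le236\,u_{k_\star}+\eta=O(\eta)$. ∎

## Appendix E. Analysis for the lower bound (Theorem 4)

**Step 1: reduction to testing.** For each of the three terms we construct a base MDP with at least $SA/8$ *risky* pairs. Each risky pair $(s,a)$ has an alternative MDP that differs from the base only in $P_{s,a}$. The constructions have two properties:

- The two values of $J^\star(s)$ differ by more than $2\varepsilon$.
- An $\varepsilon$-optimal policy must take action $1$ at $s$ in the base, and must not take it in the alternative.

Under either guarantee, the distributions of the algorithm's output in the two MDPs are therefore at total variation distance at least $1/2$.

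Choose a risky pair whose expected number of queries in the base MDP is $q\le8n_{\mathsf{tot}}/(SA)$. Let $\nu_0$ and $\nu_1$ be its transition distributions in the base and the alternative. The chain rule with Pinsker's inequality gives the first bound below. Coupling the two runs until their first differing sample gives the second:
$$q\cdot\mathrm{KL}(\nu_0\|\nu_1)\ge\tfrac12,\qquad q\cdot\mathrm{TV}(\nu_0,\nu_1)\ge\tfrac12.\tag{23}$$

**Step 2: the term $H/\varepsilon^2$.** Put $z=12\varepsilon\le1/2$. Take $\lfloor S/2\rfloor$ disjoint components with two states $x,y$ each, and make any leftover state absorbing.

- At $x$, action $1$ stays at $x$ and has reward $1/2$.
- The other actions at $x$ are risky. They have reward $0$, move to $y$ with probability $(1-z)/(2H)$, and otherwise stay.
- At $y$, every action has reward $1$, moves to $x$ with probability $1/(2H)$, and otherwise stays.

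The alternative replaces $1-z$ by $1+z$ at one pair.

An unmodified component has $J^\star=1/2$, with $h^\star(x)=0$ and $h^\star(y)=H$. Its risky actions have gain $(1-z)/(2-z)\le1/2-3\varepsilon$. The modified component has $J^\star=(1+z)/(2+z)>1/2+2\varepsilon$, with $h^\star(x)=0$ and $h^\star(y)=2H(1-J^\star)\le H$. All settling times are zero, because $J^\star$ is constant on each component.

Bounding the divergence by the $\chi^2$ divergence gives $\mathrm{KL}(\nu_0\|\nu_1)\le8z^2/H$. By (23), $q=\Omega(H/\varepsilon^2)$.

**Step 3: the terms $B_\star/\varepsilon^2$ and $B/\varepsilon$.** Fix $b\ge1$ and $\rho\in[3\varepsilon,1-3\varepsilon]$. Take three absorbing states, with rewards $0$, $\rho$ and $1$. At each of the other $S-3$ states the actions are as follows.

- Action $1$ has reward $\rho$ and moves to the absorbing state of reward $\rho$.
- The other actions are risky. They have reward $\rho+3\varepsilon$ and stay in place with probability $1-1/b$. On leaving, they reach the state of reward $1$ with probability $p$, and the state of reward $0$ otherwise.

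The base has $p=\rho-3\varepsilon$ at every risky pair. The alternative has $p=\rho+3\varepsilon$ at one pair.

At a non-absorbing state, $J^\star=\rho$, except at the modified state, where $J^\star=\rho+3\varepsilon$. At each such state exactly one action attains the first maximum in (1), and its reward equals $J^\star$. Hence $h^\star=0$ solves (1), and both properties of Step 1 hold. Every settling time is at most $b$.

If $B_\star\ge1$, take $b=B_\star$ and $\rho=1/2$. All these MDPs lie in the class, and $\mathrm{KL}(\nu_0\|\nu_1)=O(\varepsilon^2/B_\star)$. By (23), $q=\Omega(B_\star/\varepsilon^2)$.

If $B\ge1$, take $b=B$ and $\rho=1-3\varepsilon$. The modified action now has $p=1$, so it reaches only states with $J^\star=1$. The optimal policy thus has settling time zero in the base and in every alternative, and again all these MDPs lie in the class. Here $\mathrm{TV}(\nu_0,\nu_1)=6\varepsilon/B$, and (23) gives $q\ge B/(12\varepsilon)$.

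If $B_\star<1$ or $B<1$, the corresponding term is already dominated by $H/\varepsilon^2$. In each construction $n_{\mathsf{tot}}\ge SAq/8$, and taking the largest of the three bounds proves the theorem. ∎
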